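\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}_{\tilde p}}

\title{One Side Suffices: Proving the WitCert Attention Bound\\ without Estimating the Normalizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The WitCert meter for KV-cache quantization rests on one theorem: if the logit of each token $t$ is in error by at most $c_t$, then exact attention $p$ and compressed attention $\tilde p$ differ in total variation by at most $\frac12(A^2-1)$, where $A=\sum_t\tilde p_te^{c_t}$. The earlier proofs we know all estimate the softmax normalizer. We give a proof that has no such step. If the normalizer is at least $1$, we discard it and count only the mass that tokens gain; otherwise we discard it and count only the mass they lose. Each case takes one line and gives the stronger bound $A-1$. As a separate result, the same two cases determine the best bound that depends on $A$ alone: it is $1-1/A$ for $A\le2$ and $A^2/(A^2+4)$ for $A\ge2$. These bounds concern a single attention distribution, in real arithmetic.
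\end{abstract}

\section{Introduction}
\label{sec:intro}
Quantizing cached keys perturbs the attention logits, and a runtime certificate must convert bounds on those perturbations into a bound on the attention mass that moves. In WitCert, Wei, Liu, Wang and Wang~\cite{witcert} make the conversion through the inequality
\begin{equation}\label{eq:eform}
\TV(p,\tilde p)\le\tfrac12(A^2-1),\qquad A=\sum_t\tilde p_te^{c_t},
\end{equation}
valid whenever $c_t$ bounds the magnitude of the logit error of token $t$. This is their Theorem~1, designated the main theorem in their Lean development. Their deterministic and probabilistic certificates both come from substituting a choice of $c_t$ into it.

The obstacle in proving~\eqref{eq:eform} is the normalizer $Z$, through which each token's probability depends on the errors at all the others. Bounding every $|p_t-\tilde p_t|$ requires knowing how far $Z$ is from $1$, and the earlier proofs spend their effort there.

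That effort can be avoided: \textbf{it is enough to know on which side of $1$ the normalizer lies}. Total variation equals the mass gained and also the mass lost, so only one of the two needs a bound. Division by $Z$ moves all weights in the same direction, so it cannot increase both.

\textbf{Terminology.} As in~\cite{witcert}, a \emph{meter} is an upper bound on total variation that can be computed at run time. It \emph{saturates} when it reaches the trivial value $1$.

Contributions: (1) a proof of~\eqref{eq:eform} under its original hypotheses, through the stronger bound $A-1$, with no estimate of $Z$, no Cauchy--Schwarz or Jensen inequality, and no triangle inequality (Sec.~\ref{sec:main}); (2) under the same hypotheses, the optimal meter among functions of $A$, which never saturates (Sec.~\ref{sec:optimal}). The first does not use the second. Sec.~\ref{sec:tiers} also recovers WitCert's two certificates and its two-sided bound, so no lemma of~\cite{witcert} is assumed anywhere.

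\section{Related Work}
\textbf{Certified attention.} Calver~\cite[Lemma~A.2]{calver} bounds the total variation by $\tanh c_{\max}$, where $c_{\max}=\max_tc_t$. The comparison with Hilbert's projective metric due to Cohen and Fausti~\cite[Theorem~5.1]{cohen} gives $\tanh(c_{\max}/2)$. Neither weights the errors by attention mass, as~\eqref{eq:eform} does. Gao et al.~\cite[Sec.~3.4]{gao} enclose each probability in an interval by bounding its denominator, and then take the smaller of the resulting bounds on total gain and total loss. We use the same textbook equality of gain and loss, but let $Z$ select the side, so that no denominator has to be bounded.

\textbf{Normalization inequalities.} The closest general result is the stability of a density under renormalization: for positive $g$,
\begin{equation}\label{eq:norm}
p_t\propto\tilde p_tg_t\quad\Longrightarrow\quad\TV(p,\tilde p)\le\E|g-1|.
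\end{equation}
This is Theorem~2.1 of Habeck, Rudolf and Sprungk~\cite{hrs} in our notation; see also~\cite{sprungk}, and~\cite[Lemma~3.1]{rajput} for a version that divides by the larger of the two normalizers. It implies the bound $A-1$, so we do not claim that inequality as new. It also supplies the shortest alternative to WitCert's argument that we know, and Sec.~\ref{sec:main} compares our proof with both.

\textbf{Multiplicative weights.} Discarding a normalizer that has moved in a known direction is an old device. Blum and Burch~\cite{blum} use it to bound the movement of randomized weighted majority, where every weight decreases. Logit errors have mixed signs, but the device needs only the direction in which the \emph{total} weight moves, and either direction will do.

\section{The Certificate, and a One-Sided Proof}
\label{sec:main}
\textbf{Setup and notation.} Let $\tilde p$ be a probability vector on $S$ tokens, with zero entries allowed. Let $\varepsilon\in\mathbb{R}^S$, and define
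\begin{equation}\label{eq:tilt}
p_t=\frac{\tilde p_te^{-\varepsilon_t}}{Z},\qquad Z=\sum_t\tilde p_te^{-\varepsilon_t}>0.
\end{equation}
This is the generality of the formal statement in~\cite{witcert}. If $\tilde p$ is compressed attention and $\varepsilon_t$ is the compressed logit minus the exact one, then $p$ is exact attention. Write $\TV=\frac12\sum_t|p_t-\tilde p_t|$ and $x_+=\max(x,0)$. The differences $p_t-\tilde p_t$ sum to zero, so
\[
\TV=\sum_t(p_t-\tilde p_t)_+=\sum_t(\tilde p_t-p_t)_+.
\]

\begin{theorem}[The WitCert bound]\label{thm:main}
Suppose that $|\varepsilon_t|\le c_t$ for every $t$, and put $A=\sum_t\tilde p_te^{c_t}$. Then
\[
\TV\le A-1\le\tfrac12(A^2-1).
\]
\end{theorem}
\begin{proof}
If $Z\ge1$, then $p_t\le\tilde p_te^{c_t}$ for every $t$, so
\[
\TV=\sum_t(p_t-\tilde p_t)_+\le\sum_t\tilde p_t(e^{c_t}-1)=A-1.
\]
If $Z<1$, then $p_t\ge\tilde p_te^{-c_t}$ for every $t$. Since $1-e^{-c_t}\le e^{c_t}-1$,
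\[
\TV=\sum_t(\tilde p_t-p_t)_+\le\sum_t\tilde p_t(1-e^{-c_t})\le A-1.
\]
The second inequality of the theorem is $(A-1)^2\ge0$.
\end{proof}

\textbf{What has been removed.} Both earlier arguments are short, so we compare their steps explicitly.

(i) \emph{WitCert's proof} shows $Z\le A$, and obtains $Z\ge1/A$ from Cauchy--Schwarz. It deduces $|\log(p_t/\tilde p_t)|\le c_t+\log A$, converts this to $|p_t/\tilde p_t-1|\le Ae^{c_t}-1$, and averages. Its Lean development states the two estimates of $Z$ and the ratio bound as three lemmas. None of them has a counterpart above. The estimate of $Z$ is also the source of the second factor of $A$ in~\eqref{eq:eform}.

(ii) \emph{The normalization proof}, with $g_t=e^{-\varepsilon_t}$, splits the error by the triangle inequality:
\[
|p_t-\tilde p_t|\le p_t|Z-1|+\tilde p_t|g_t-1|.
\]
It bounds $|Z-1|$ by $\E|g-1|$ with a second triangle inequality and adds the two contributions to reach~\eqref{eq:norm}. One must then check $|g_t-1|\le e^{c_t}-1$ for both signs of $\varepsilon_t$. Our proof keeps only that last scalar comparison. It needs neither the splitting nor the estimate of $|Z-1|$.

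\begin{table}[!ht]\centering\small
\caption{Three proofs of~\eqref{eq:eform}.}\label{tab:proofs}
\begin{tabular}{llll}
\toprule
Proof & Estimate of $Z$ & Main tools & Bound \\
\midrule
WitCert~\cite{witcert} & $1/A\le Z\le A$ & Cauchy--Schwarz, ratio bound & $\frac12(A^2-1)$ \\
Normalization~\cite{hrs} & $|Z-1|\le\E|g-1|$ & two triangle inequalities & $A-1$ \\
Theorem~\ref{thm:main} & none & gain equals loss & $A-1$ \\
\bottomrule
\end{tabular}
\end{table}

\section{Consequences: the Two Tiers and the Optimal Meter}
\label{sec:tiers}
The proof of the main theorem is complete. The next two subsections attach it to WitCert's two choices of $c_t$. Those choices and their derivations are from~\cite{witcert}, and are included only for completeness. Let $q\in\mathbb{R}^d$ be the query and $r_t=\hat k_t-k_t$ the difference between the reconstructed and exact keys, so that $\varepsilon_t=q\cdot r_t/\sqrt d$.

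\subsection{Tier A: band norms, for any query}
Partition the $d$ coordinates into bands, and let a subscript $b$ denote restriction to band $b$.

\begin{corollary}[Deterministic meter]
For every query and all reconstructed keys, $\TV\le A-1$ holds with $c_t=d^{-1/2}\sum_b\|q_b\|_2\,\|r_{t,b}\|_2$.
\end{corollary}
\begin{proof}
We have $|q\cdot r_t|\le\sum_b|q_b\cdot r_{t,b}|\le\sum_b\|q_b\|_2\|r_{t,b}\|_2$, so Theorem~\ref{thm:main} applies.
\end{proof}

When each band is a union of RoPE frequency pairs, RoPE acts on it by plane rotations. It therefore leaves the stored norms $\|r_{t,b}\|_2$ unchanged.

\subsection{Tier B: subtractive dither, for non-adaptive queries}
Quantize coordinate $j$ of key $t$ with step $s_{t,j}$ and without clipping:
\[
\hat k_{t,j}=s_{t,j}\bigl(\operatorname{round}(k_{t,j}/s_{t,j}+\xi_{t,j})-\xi_{t,j}\bigr).
\]
For a coordinate stored exactly, put $\hat k_{t,j}=k_{t,j}$ and $s_{t,j}=0$.

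\begin{corollary}[Probabilistic meter]
Suppose that, conditionally on the query, exact keys and steps, the dithers $\xi_{t,j}$ are independent and uniform on $[-\frac12,\frac12)$. For $0<\delta<1$, put
\[
\varsigma_t^2=\frac1{12d}\sum_jq_j^2s_{t,j}^2,\qquad c_t=\sqrt{2\varsigma_t^2\log(2S/\delta)}.
\]
Then $\TV\le A-1$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Condition as stated. If $z$ is uniform on an interval of length $1$, then $\operatorname{round}(z)-z$ is uniform on $[-\frac12,\frac12]$. Hence the $r_{t,j}$ are independent and uniform on $[-s_{t,j}/2,s_{t,j}/2]$, as in classical dither theory~\cite{gray}. For $U$ uniform on $[-a,a]$, the inequality $(2n+1)!\ge6^nn!$ gives
\[
\mathbb{E}e^{\lambda U}=\sum_{n\ge0}\frac{(\lambda a)^{2n}}{(2n+1)!}\le e^{\lambda^2a^2/6}.
\]
By independence, $\mathbb{E}e^{\lambda\varepsilon_t}\le e^{\lambda^2\varsigma_t^2/2}$ for all real $\lambda$. If $\varsigma_t=0$, then $\varepsilon_t=0$. Otherwise, Markov's inequality with $\lambda=\pm c_t/\varsigma_t^2$ gives $\Pr(|\varepsilon_t|>c_t)\le\delta/S$. By a union bound, the hypothesis of Theorem~\ref{thm:main} holds with probability at least $1-\delta$.
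\end{proof}

For a request with $N$ attention reads that each satisfy this assumption, taking $\delta=\delta_{\mathrm{req}}/N$ bounds the total failure probability by $\delta_{\mathrm{req}}$.

\subsection{Overlap, the two-sided form, and the best function of $A$}
\label{sec:optimal}
We return to the general setting of Theorem~\ref{thm:main}. The mass that does not move is
\begin{equation}\label{eq:overlap}
1-\TV=\sum_t\bigl(p_t-(p_t-\tilde p_t)_+\bigr)=\sum_t\min(p_t,\tilde p_t).
\end{equation}
This identity gives WitCert's companion bound~\cite[Proposition~1]{witcert} directly.

\begin{proposition}[Two-sided bound]
Suppose that $|\varepsilon_t|\le c_t$ for every $t$, and put $A=\E[e^c]$ and $A^-=\E[e^{-c}]$. Then
\[
\TV\le1-\frac{A^-}{A}\le\frac12\Bigl(\frac{A}{A^-}-\frac{A^-}{A}\Bigr).
\]
\end{proposition}
\begin{proof}
Since $Z\le A$ and $1\le A$, both $p_t$ and $\tilde p_t$ are at least $\tilde p_te^{-c_t}/A$. Sum and use~\eqref{eq:overlap}. The second inequality is $A/A^-+A^-/A\ge2$.
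\end{proof}

To find the best bound in terms of $A$, we keep the two cases of Theorem~\ref{thm:main} and compare the mass that moves with the mass that stays.

\begin{theorem}[Optimal meter]\label{thm:optimal}
Suppose that $|\varepsilon_t|\le c_t$ for every $t$, and put $A=\E[e^c]$. Then
\[
\TV\le\Phi(A):=
\begin{cases}
1-1/A, & 1\le A\le2,\\[2pt]
A^2/(A^2+4), & A\ge2.
\end{cases}
\]
For every $A\ge1$, the supremum of $\TV$ over two-token instances with that value of $A$ equals $\Phi(A)$.
\end{theorem}
\begin{proof}
Let $M=\max_{y\ge1}y(A-y)$. The maximum is attained at $y=\max(1,A/2)$, so $M=A-1$ for $A\le2$ and $M=A^2/4$ for $A\ge2$. Thus $\Phi(A)=M/(1+M)$, and it suffices to show $\TV/(1-\TV)\le M$.

Put $g=e^{-\varepsilon}$, $x=\E(g-1)_+$ and $y=\E\max(1,1/g)\ge1$. The two integrands add up to $e^{|\varepsilon|}$, so $x+y\le A$. Jensen's inequality for the reciprocal gives $\E\min(1,g)\ge1/y$.

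If $Z<1$, then~\eqref{eq:overlap} gives $1-\TV=\E\min(1,g/Z)\ge1/y\ge1/A$. Hence $\TV/(1-\TV)\le A-1\le M$. If $Z\ge1$, then
\[
Z\cdot\TV=\E(g-Z)_+\le x,\qquad Z(1-\TV)=\E\min(Z,g)\ge1/y.
\]
Dividing cancels $Z$ and leaves $\TV/(1-\TV)\le xy\le y(A-y)\le M$.

For sharpness, fix $A\ge1$ and now choose $y=\max(1,A/2)$ and $x=A-y\ge0$. For $0<\eta<1$, take
\[
\tilde p=(\eta,\,1-\eta),\qquad e^{-\varepsilon}=(y+x/\eta,\ 1/y),\qquad c_t=|\varepsilon_t|.
\]
Then $\E[e^c]=\eta y+x+(1-\eta)y=A$. As $\eta\to0$, the ratio $p_1/p_2=y(x+\eta y)/(1-\eta)$ tends to $xy=M$. Therefore $\TV=|p_1-\eta|\to M/(1+M)$.
\end{proof}

Two remarks. (i) \emph{One meter dominates the two shapes that WitCert compares.} We have
\[
\Phi(A)\le\frac{A^2-1}{A^2+1}=\tanh(\log A)\le\min\Bigl\{\tfrac12(A^2-1),\ \tanh c_{\max}\Bigr\}.
\]
The first inequality reduces to $(A-1)^2\ge0$ when $A\le2$, and to $A^2\ge2$ when $A\ge2$. The last follows from $1\le A\le e^{c_{\max}}$. The sharper uniform bound $\tanh(c_{\max}/2)$ is not dominated: when every $c_t=\log2$ it equals $1/3$, whereas $\Phi(2)=1/2$.

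(ii) \emph{Saturation disappears.} The function $\Phi$ is increasing and stays below $1$. WitCert attaches no guarantee to a raw score $\frac12(A^2-1)\ge1$, and uses the threshold $5$ only to rank risk. By Theorem~\ref{thm:optimal}, a read with valid radii $c_t$ and raw score at most $5$ satisfies $\TV\le\Phi(\sqrt{11})=11/15$.

\textbf{Limitations.} Optimality is among functions of $A$ only; a bound that uses more of $\tilde p$ and $c$ can be smaller on a given instance. Tier~B retains WitCert's restriction to non-adaptive queries. The results are in real arithmetic and have not been machine-checked, and we make no claim about serving speed or task quality.

\section{Conclusion}
WitCert's main theorem follows from asking whether the normalizer is above or below $1$ and bounding only the gain or only the loss accordingly. This removes the estimate of the normalizer that the earlier proofs require. With one application of Jensen's inequality, the same two cases give the best meter obtainable from the quantity $A$ that WitCert already computes.

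\end{document}
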